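\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\begin{center}
\Large\bf Non-Bipartite Matching Retains at Least Half the Information in Difference-in-Differences with Lipschitz Trends and I.I.D.\ Gaussian Errors
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Non-bipartite matching extends difference-in-differences (DID) to ordinal and continuous treatments by pairing units with similar covariates and different dose changes. Pairing discards almost all possible comparisons. We determine how much this can cost in a model with a linear dose effect, i.i.d.\ Gaussian errors of known variance, and a known metric bounding the difference between the trends of any two units. There are three main results. First, for every sample size, metric, set of doses and prespecified effect size, one maximum-weight matching gives a test whose worst-case power is at least what the best of all tests would attain with twice the error variance. The factor two is sharp. Second, disjoint matched sets of at most $k$ units can always retain a fraction $(1-1/k)^2$ of the information, and no guarantee can exceed $1-1/k$. Third, if the metric is Euclidean and the serial covariance is known, matching on whole dose trajectories loses at most a factor of two in detectable effect size, however many periods there are. For general metrics no such constant exists. The two-period design also supports randomization inference for a weighted sample average DID ratio under nonlinear, heterogeneous effects, provided the trend bound holds at every observed dose trajectory, residuals are exchangeable within pairs, and no pair dominates.
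\end{abstract}

\section{Introduction}

Many DID studies involve a treatment that changes for every unit, by different amounts. For this setting, \citet{heng2025} recently proposed pairing units that are close in covariates and far apart in dose change, in the tradition of non-bipartite matching \citep{lu2001,baiocchi2010}. Each pair supplies a DID ratio, and the ratios are analyzed as in a paired experiment. The approach needs neither a dose-response model nor units with constant doses. Its rationale is that close covariates reduce bias and distant doses improve efficiency. That rationale leaves two questions open. How should the two goals be traded against each other? And how does the best matching compare with the best analysis that does not match at all?

Two literatures bear on these questions. The first studies the bias caused by inexact matches and its effect on inference \citep{abadie2006,savje2022,guo2023,pimentel2024,frazier2024}. Most recently, for binary treatments, \citet{jin2026} showed under regularity conditions that optimal quadratic matching leaves negligible bias with at most three covariates, and can fail with four. The second derives finite-sample optimal procedures when confounding is restricted to a convex set \citep{donoho1994,armstrong2018,kallus2020,rambachan2023}. For average effects of a binary treatment under a Lipschitz bound, \citet{armstrong2021} showed that the optimal linear estimator is a form of matching \emph{with} replacement, and that one match per unit is optimal when the Lipschitz constant is large enough. For a general regressor, \citet{akk2026} obtained the optimal linear estimator from a penalized regression, which may weight heterogeneous effects negatively. These optimal procedures reuse units across comparisons, so they lack the disjoint pairs on which paired randomization inference rests. To our knowledge, no earlier result bounds the cost of requiring disjoint pairs for arbitrary covariates and doses.

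We show that this cost is at most a factor of two in variance. Our efficiency results concern a benchmark model with a linear effect, i.i.d.\ Gaussian errors of known variance, and trends that are Lipschitz in a known metric. They condition on the covariates and doses. The paper proceeds as follows.

\begin{itemize}
\item In Section~\ref{sec:design}, we give the design and the trend condition. The design maximizes the sum of squares of the amounts by which each pair's dose signal exceeds its possible bias. The ratio distance of \citet{heng2025} reappears as a caliper.

\item In Section~\ref{sec:pairs}, we prove that the design retains at least half of the information available to any test, and that one half is sharp (Theorem~\ref{thm:pairs}). Its 95\% confidence interval is at most $1.74$ times the expected length of any valid interval, even when that length is evaluated at exactly parallel trends. The combinatorial part is a squared-error counterpart of a result in property testing, which identifies the $\ell_1$ distance to the Lipschitz functions with a maximum-weight matching \citep{berman2014,dixit2014}.

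\item In Sections~\ref{sec:sets} and~\ref{sec:random}, we show how the other half can be recovered. With $r$ comparisons per unit the sharp guarantee is $r/(r+1)$, which extends the classical formula for $r$ exactly matched controls \citep{ury1975}. With disjoint sets of size at most $k$, the worst-case loss lies between $1/k$ and $2/k$ (Theorem~\ref{thm:sets}). For i.i.d.\ units with at least three covariates of bounded density, bounded nondegenerate doses and the Euclidean metric, pairs lose nothing asymptotically (Theorem~\ref{thm:random}).

\item In Section~\ref{sec:periods}, we treat the multi-period extension suggested by \citet{heng2025}. For a Euclidean metric, such as the Mahalanobis distance, pairs lose at most a factor of two in effect size. For general metrics the loss can grow with the number of periods (Theorem~\ref{thm:periods}).

\item In Section~\ref{sec:inference}, we drop linearity and normality. Assuming within-pair exchangeability of residuals, we give design-based inference that accounts for inexact matches (Theorem~\ref{thm:valid}).
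\end{itemize}

All proofs are in the Appendix.

\section{A Weighted Non-bipartite Matching Design for DID}\label{sec:design}

\subsection{The Matching Design}

Consider $N$ units and two periods. Unit $n$ has covariates $\bx_n$, dose trajectory $\bz_n=(Z_n^0,Z_n^1)$, dose change $s_n=Z_n^1-Z_n^0$, and outcome change $\Delta_n^Y$. We condition on all covariates and trajectories, and suppose that the $s_n$ are not all equal. Let $d$ be a metric on the units, with zero distances allowed. The number $d(n,m)$ is the largest difference between the trends of $n$ and $m$ that the analyst wishes to guard against. An example is $d(n,m)=\gamma+L\|\bx_n-\bx_m\|$ for $n\ne m$, where $\gamma\ge0$ allows for unmeasured time-varying confounding. Throughout, $\|\cdot\|$ is the Euclidean norm and $\zeta_\alpha=\Phi^{-1}(1-\alpha)$, with $\Phi$ the standard normal distribution function and $\alpha\in(0,1/2)$.

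For an effect size $b\ge0$, define
\begin{equation}\label{eq:W}
w_b(n,m)=\{b|s_n-s_m|-d(n,m)\}_+,\qquad W(b)=\max_M\sum_{\{n,m\}\in M}w_b(n,m)^2,
\end{equation}
where $M$ ranges over all collections of disjoint pairs. Units may be left unmatched. A maximizer can be found in polynomial time \citep{edmonds1965}. The \emph{design at $b$} is a maximizer with its zero-weight pairs removed. Two units are thus eligible to be paired exactly when their ratio distance $d(n,m)/|s_n-s_m|$ is below $b$.

Index the pairs by $i=1,\dots,I$, and let $i1$ be the member with the larger dose change. Write $\delta_i=s_{i1}-s_{i2}$, $d_i=d(i1,i2)$ and $w_i=b\delta_i-d_i$. The pair-specific DID ratios, their weights, the estimator and its bias allowance are
\begin{equation}\label{eq:est}
\widehat\tau_i=\frac{\Delta^Y_{i1}-\Delta^Y_{i2}}{\delta_i},\qquad
\omega_i=\frac{w_i\delta_i}{\sum_l w_l\delta_l},\qquad
\widehat\tau=\sum_i\omega_i\widehat\tau_i,\qquad
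B=\sum_i\omega_i\frac{d_i}{\delta_i}.
\end{equation}

\subsection{Formulation of the Trend Condition}

Let $\Delta^Y_n(\bz)$ be the potential outcome change of unit $n$ under trajectory $\bz\in\{\bz_1,\dots,\bz_N\}$, with $\Delta_n^Y=\Delta_n^Y(\bz_n)$. Additive time-invariant confounders cancel from these changes.

\begin{assumption}[Approximately parallel trends]\label{a:trend}
We have $\Delta^Y_n(\bz)=g_n(\bz)+\varepsilon_n(\bz)$, where the $g_n$ are fixed functions with $|g_n(\bz)-g_m(\bz)|\le d(n,m)$ for all $n,m,\bz$.
\end{assumption}

\begin{assumption}[Post-matching randomization of residuals]\label{a:swap}
The joint law of the residual functions $\varepsilon_1,\dots,\varepsilon_N$ is unchanged when the two functions in any matched pair are exchanged.
\end{assumption}

\begin{Remark}
Assumption~\ref{a:swap} holds for every matching built from covariates and doses if the residual functions are exchangeable given those variables. For example, they may be a fixed finite population in uniformly random order. For exact matches ($d_i=0$), the two assumptions give the post-matching randomization condition of \citet{heng2025}, up to the labeling of units within pairs.
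\end{Remark}

Efficiency will be measured in the \emph{benchmark model}
\begin{equation}\label{eq:model}
\Delta^Y_n=\beta s_n+g_n+\varepsilon_n,\qquad \varepsilon_n\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2),\qquad g\in\G,
\end{equation}
where $\sigma$ is known and $\G=\{g\in\mathbb R^N:|g_n-g_m|\le d(n,m)\text{ for all }n,m\}$. This model satisfies both assumptions. Competitors may exploit its linearity and normality and need not be valid outside it.

\section{Efficiency of Matching under General Treatment Types}

\subsection{Matched Pairs}\label{sec:pairs}

Consider testing $H_0:\beta\le0$, with level $\alpha$ for every $g\in\G$. Let $s=(s_1,\dots,s_N)$ and
\[
D(b)=\min_{g\in\G}\|bs-g\|.
\]
The following standard fact about convex Gaussian models \citep{donoho1994,armstrong2018} shows that $D(b)^2$ is the information available to an unrestricted analysis.

\begin{proposition}[Power envelope]\label{prop:env}
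In model \eqref{eq:model}, the greatest power of a level-$\alpha$ test at $(\beta,g)=(b,0)$ is $\Phi\{D(b)/\sigma-\zeta_\alpha\}$. The greatest worst-case power over $g\in\G$ at $\beta=2b$ is $\Phi\{2D(b)/\sigma-\zeta_\alpha\}$.
\end{proposition}

A \emph{comparison} is an ordered pair $(n,m)$ with $s_n>s_m$. Give the comparisons weights $p_{nm}\ge0$, not all zero, and put $u(p)=\sum p_{nm}(\mathbf 1_n-\mathbf 1_m)$, where $\mathbf 1_n$ is the $n$th coordinate vector. Define
\[
T_p=\frac{\sum p_{nm}\{\Delta^Y_n-\Delta^Y_m-d(n,m)\}}{\sigma\|u(p)\|},\qquad
\Inf(p)=\frac{\big[\sum p_{nm}\{b(s_n-s_m)-d(n,m)\}\big]_+^2}{\|u(p)\|^2}.
\]
The statistic $T_p$ is normal with variance one, and its mean is nonpositive under $H_0$. If $\Inf(p)>0$, its mean is $\Inf(p)^{1/2}/\sigma$ at $(b,0)$ and at least twice this at every $(2b,g)$. Hence rejecting when $T_p>\zeta_\alpha$ achieves both powers in Proposition~\ref{prop:env} with $\Inf(p)$ in place of $D(b)^2$. We call $\Inf(p)$ the information retained by $p$. For $p=0$ we set $\Inf(p)=0$ and reject with probability $\alpha$.

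The \emph{matched test at $b$} puts weight $w_i$ on the $i$th pair of the design at $b$. It retains information $W(b)/2$.

\begin{theorem}[Pairs retain half of the information]\label{thm:pairs}
For every $N$, $d$, $s$ and $b>0$,
\begin{equation}\label{eq:main}
\tfrac12D(b)^2\;\le\;\tfrac12W(b)\;\le\;D(b)^2.
\end{equation}
Thus, in model \eqref{eq:model}, the matched test at $b$ attains at least both power envelopes of Proposition~\ref{prop:env} computed with error variance $2\sigma^2$. No method that chooses disjoint pairs without using outcomes, and then uses only within-pair differences, can guarantee a fraction above $1/2$.
\end{theorem}

The bias bound $d$ is the same on both sides of \eqref{eq:main}. In particular $W(b)>0$ exactly when $D(b)>0$, so pairing does not reduce the size of the violation of parallel trends against which an effect can be detected. No overlap condition is needed, and the dose may be a deterministic function of the covariates.

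For interval estimation there is a natural choice of $b$. The function $W^{1/2}$ is continuous, convex, unbounded and zero at zero, so there is a unique $h>0$ with
\begin{equation}\label{eq:h}
W(h)=2\zeta_{\alpha/2}^2\,\sigma^2.
\end{equation}

\begin{corollary}\label{cor:ci}
In model \eqref{eq:model}, use the design at $h$. Then $[\widehat\tau-h,\widehat\tau+h]$ covers $\beta$ with probability at least $1-\alpha$ for all $(\beta,g)$. Every confidence set with this property has expected length at least $2h\kappa_\alpha$ when $g=0$, where
\[
\kappa_\alpha=\int_0^1\Phi\big(\zeta_\alpha-\sqrt2\,\zeta_{\alpha/2}\,t\big)\,dt,\qquad 1/\kappa_{0.05}<1.74.
\]
\end{corollary}

\subsection{Larger Matched Sets}\label{sec:sets}

The comparisons with positive weight form a graph on the units. Its connected components are disjoint matched sets. One may relax pair matching by bounding either the degrees of this graph or the sizes of its components.

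\begin{theorem}\label{thm:sets}
Fix any $N$, $d$, $s$ and $b>0$.
\begin{enumerate}
\item[(i)] For each integer $r\ge1$, there are weights $p$ that use each unit in at most $r$ comparisons and have $\Inf(p)\ge\frac{r}{r+1}D(b)^2$.
\item[(ii)] For each integer $k\ge2$, there are weights $p$ whose matched sets have at most $k$ units and for which $\Inf(p)\ge(1-1/k)^2D(b)^2$. For $k=2,3$, the factor improves to $1-1/k$.
\end{enumerate}
No factor above $r/(r+1)$ in (i), or above $1-1/k$ in (ii), holds for all studies.
\end{theorem}

The optimal test may link all $N$ units in one connected graph. Part (ii) says that matched sets of at most $20$ units always suffice to keep $90\%$ of its information, whatever the sample size and the number of covariates.

\subsection{Three or More Continuous Covariates}\label{sec:random}

The loss in Theorem~\ref{thm:pairs} comes from competition among units for the same partner. With several continuous covariates, useful partners are rare enough that this competition disappears.

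\begin{condition}[Randomly sampled covariates and doses]\label{c:iid}
The pairs $(\bx_n,s_n)$ are i.i.d., $s_n$ is bounded, $\bx_n\in\mathbb R^K$ has a bounded density $f$, and $d(n,m)=L\|\bx_n-\bx_m\|$ with $L>0$. The dose change is not almost surely a function of the covariates.
\end{condition}

Let $P_{\bx}$ be the law of $s_n$ given $\bx_n=\bx$, and let $v_K$ be the volume of the unit ball. Condition~\ref{c:iid} makes the following constant finite and positive:
\[
\Lambda=\frac{v_K}{(K+1)(K+2)L^K}\int f(\bx)^2\iint|t-t'|^{K+2}P_{\bx}(dt)P_{\bx}(dt')\,d\bx.
\]

\begin{theorem}\label{thm:random}
Suppose Condition~\ref{c:iid} holds with $K\ge3$, and model \eqref{eq:model} holds with fixed $\sigma$. All limits below are in probability as $N\to\infty$.
\begin{enumerate}
\item[(i)] If $b=\theta N^{-2/(K+2)}$ with $\theta>0$, then $W(b)/2$ and $D(b)^2$ both converge to $\Lambda\theta^{K+2}/2$. Hence the matched test attains the power envelope asymptotically, and
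\[
N^{2/(K+2)}h\to(2\zeta_{\alpha/2}^2\sigma^2/\Lambda)^{1/(K+2)}.
\]
\item[(ii)] Let $N$ be even, pair all units in any way that depends only on covariates and doses and has nonzero dose contrasts, and average the DID ratios equally. The worst-case bias of this estimator over $\G$, divided by $h$, tends to infinity.
\end{enumerate}
\end{theorem}

The rate $N^{-2/(K+2)}$ and the use of unusually close pairs to attain it are familiar from \citet{robins2008}. Part (i) adds exact efficiency among tests that are valid conditionally on covariates and doses, with no smoothness of the dose distribution. Part (ii) covers the estimator of \citet{heng2025} under either of their distances. For worst-case performance over $\G$, changing the distance is therefore not enough: pairs must also be selected or weighted.

\subsection{Multiple Time Periods}\label{sec:periods}

With $q+1$ periods, first differencing gives each unit a vector of $q$ outcome changes. Suppose its error covariance $\sigma^2\Sigma$ is known, nonsingular and common to all units. After multiplication by $\Sigma^{-1/2}$, the benchmark model is \eqref{eq:model} with $\Delta^Y_n,s_n,g_n\in\mathbb R^q$ and i.i.d.\ $N(0,\sigma^2\mathrm{Id}_q)$ errors. On this scale we impose $\|g_n-g_m\|\le d(n,m)$.

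Define $D(b)$ as before, and use $\|s_n-s_m\|$ in \eqref{eq:W}. In each pair, project the outcome difference on the direction of $s_{i1}-s_{i2}$. The projection has mean $\beta\|s_{i1}-s_{i2}\|$ up to a bias of at most $d_i$, and variance $2\sigma^2$. So the matched test again retains $W(b)/2$, and the upper bounds of Proposition~\ref{prop:env} are unchanged.

Call $d$ \emph{Euclidean} if $d(n,m)=\|\phi_n-\phi_m\|$ for some points $\phi_n$ of a Euclidean space. Every Mahalanobis distance is Euclidean. So is $(\gamma^2+L^2\|\bx_n-\bx_m\|^2)^{1/2}$ for $n\ne m$.

\begin{theorem}\label{thm:periods}
(i) If $d$ is Euclidean, then for all $N$, $q$, $s$ and $b>0$,
\[
\tfrac12W(b)\le D(b)^2\le\tfrac12W(2b).
\]
Thus the matched test at $2b$ has at least the power at $(2b,0)$ that any level-$\alpha$ test has at $(b,0)$. Its worst-case power at $4b$ is at least that of any such test at $2b$.

(ii) For every $q$ and $0<C<q^{1/4}$, there are a metric $d$, doses $s$ and $b>0$ with $\frac12W(Cb)<D(b)^2$.
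\end{theorem}

\section{Design-based DID Analysis with Heterogeneous Effects}\label{sec:inference}

\subsection{The Causal Estimand}

We return to two periods and impose only Assumptions~\ref{a:trend} and~\ref{a:swap}. Using the unit-specific DID ratios of \citet{heng2025}, define the \emph{weighted sample average DID ratio} $\tau$ by
\[
\tau_{ij}=\frac{\Delta^Y_{ij}(\bz_{i1})-\Delta^Y_{ij}(\bz_{i2})}{\delta_i},\qquad
\bar\tau_i=\frac{\tau_{i1}+\tau_{i2}}2,\qquad \tau=\sum_i\omega_i\bar\tau_i.
\]
The weights are positive, sum to one, and are fixed before outcomes are seen. In the benchmark model $\tau=\beta$. Let $\mathcal F$ record the unordered pair of residual functions in each matched pair. Then $\mathcal F$ determines each $\bar\tau_i$, and all remaining randomness in the matched sample comes from within-pair exchanges.

\subsection{Design-based Inference}

Define
\[
\xi_i=\frac{\varepsilon_{i1}(\bz_{i1})+\varepsilon_{i1}(\bz_{i2})-\varepsilon_{i2}(\bz_{i1})-\varepsilon_{i2}(\bz_{i2})}{2\delta_i},\qquad V=\sum_i\omega_i^2\xi_i^2 .
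\]
Both $|\xi_i|$ and $V$ are determined by $\mathcal F$. We use the variance estimator $S^2=\sum_i\omega_i^2(\widehat\tau_i-\widehat\tau)^2$.

\begin{condition}[No dominant pair]\label{c:lind}
Along the sequence of studies, $V>0$ and $\max_i\omega_i^2\xi_i^2/V\to0$.
\end{condition}

\begin{theorem}\label{thm:valid}
Suppose Assumptions~\ref{a:trend} and~\ref{a:swap} hold and $I\ge1$.
\begin{enumerate}
\item[(i)] Let $R_i=\omega_i(\widehat\tau_i-\beta_0-d_i/\delta_i)$. The fraction of subsets $J\subseteq\{1,\dots,I\}$ with $\sum_{i\in J}R_i\le0$ is a finite-sample valid $p$-value, given $\mathcal F$, for the hypothesis that every $\bar\tau_i\le\beta_0$.
\item[(ii)] Under Condition~\ref{c:lind}, the interval $\widehat\tau\pm(B+\zeta_{\alpha/2}S)$ covers $\tau$ with probability at least $1-\alpha-o(1)$, given $\mathcal F$.
\item[(iii)] Suppose \eqref{eq:model} holds with i.i.d.\ errors from any fixed law of variance $\sigma^2$, and use the design at $h$. If $\max_iw_i^2/W(h)\to0$ and $\max_i\omega_i\to0$, then $(B+\zeta_{\alpha/2}S)/h\to1$ in probability.
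\end{enumerate}
\end{theorem}

Parts (i) and (ii) adapt standard arguments for bounded null hypotheses \citep{caughey2023} and for variance estimation by projection \citep{fogarty2018}. They hold for the design at any $b$, so a wrong guess of $\sigma$ in \eqref{eq:h} does not affect validity. Under the conditions of part (iii), the design-based interval has asymptotically the length guaranteed in Corollary~\ref{cor:ci}.

\section{Discussion}

When the available knowledge about trends is a metric bound on their pairwise differences, and errors are i.i.d.\ Gaussian, a suitably weighted non-bipartite matching is within a factor of two in variance of the best test of a linear effect in every two-period study. This gives a finite-sample justification for matching near in covariates and far in dose, and it identifies an objective function with that guarantee.

The assumptions set the limits of this conclusion. The metric must be supplied by the analyst and is best varied in a sensitivity analysis. Stronger knowledge, such as a bound on second derivatives, enlarges the set of valid competitors, and we make no claim against those. Some restriction on unequal variances is needed, since a very precisely measured unit can be worth comparing with many others. With heterogeneous effects, $\tau$ describes the matched units and their observed doses, and need not equal an average over the whole population. Finally, two constants remain undetermined: the sharp fraction in Theorem~\ref{thm:sets}(ii) for $k\ge4$, which we conjecture is $1-1/k$, and the best factor in Theorem~\ref{thm:periods}(i), which lies in $[\sqrt2,2]$.

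\appendix
\section{Proofs}

\subsection{A Forest Representation}

Fix $b>0$. Let $g^*$ be the projection of $bs$ on the polyhedron $\G$. Put $u=bs-g^*$ and $a_n=|u_n|$, so that $\|a\|=D(b)$.

\begin{lemma}\label{lem:forest}
There are a forest $F$ on the units and weights $\pi_e>0$, $e\in F$, such that $\sum_{e\ni n}\pi_e=a_n$ for every $n$. Each edge $e=(n,m)$ has $u_n>0>u_m$ and
\[
w_e:=b(s_n-s_m)-d(n,m)=a_n+a_m.
\]
In particular, each edge is a comparison.
\end{lemma}

\begin{proof}
Call $(n,m)$ tight if $n\neq m$ and $g^*_n-g^*_m=d(n,m)$. The vector $u$ lies in the normal cone of $\G$ at $g^*$. Hence $u=\sum\pi_{nm}(\mathbf 1_n-\mathbf 1_m)$ for some $\pi\ge0$ supported on tight pairs. Choose such a $\pi$ with the least total mass.

Suppose $\pi_{nm}$ and $\pi_{ml}$ are both positive. If $l=n$, both can be reduced. Otherwise $g^*_n-g^*_l=d(n,m)+d(m,l)\ge d(n,l)$, so $(n,l)$ is tight, and rerouting through $(n,l)$ reduces the total mass. Both cases contradict minimality. Thus every edge runs from a unit with $u_n>0$ to a unit with $u_m<0$, and the weights at $n$ sum to $a_n$.

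Any cycle in the support is therefore even. Alternately adding and subtracting a constant around it removes an edge without changing these sums. Repeating this gives a forest. On a tight edge, $b(s_n-s_m)-d(n,m)=u_n-u_m=a_n+a_m$.
\end{proof}

For $p\in\mathbb R^F$, write $(Ap)_n=\sum_{e\ni n}p_e$, so that $A\pi=a$. For $p\ge0$, the lemma gives $\|u(p)\|=\|Ap\|$ and $\sum_ep_ew_e=\langle a,Ap\rangle$. Therefore $\Inf(p)=\langle a,Ap\rangle^2/\|Ap\|^2$ when $p\ne0$, and completing the square gives
\begin{equation}\label{eq:quad}
\Inf(p)\ge c\,\{2\langle a,Ap\rangle-c\|Ap\|^2\}\qquad\text{for all }c>0,\ p\ge0.
\end{equation}
We also use $\sum_e\pi_ew_e=\|a\|^2$, and $\|Ap\|^2\ge2\|p\|^2$ for $p\ge0$.

\begin{proof}[Proof of Proposition~\ref{prop:env}]
The null point $(0,g^*)$ has mean vector at distance $D(b)$ from that of $(b,0)$, and at distance $2D(b)$ from that of $(2b,-g^*)$. The Neyman--Pearson lemma gives both upper bounds. They are attained by $p=\pi$, since $\Inf(\pi)=\|a\|^2$.
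\end{proof}

\subsection{Proofs of Theorems~\ref{thm:pairs} and~\ref{thm:sets}}

For any $n,m$ we have $|u_n-u_m|\ge w_b(n,m)$, so $u_n^2+u_m^2\ge w_b(n,m)^2/2$. Summing over a matching gives $W(b)/2\le D(b)^2$. For the lower bounds we may assume $D(b)>0$.

\paragraph{At most $r$ comparisons per unit.}
For $e=(n,m)\in F$, put $\mu_e=\max(a_n,a_m)$. The numbers $\pi_e/\mu_e$ sum to at most one at each vertex. Since $F$ is bipartite, they lie in its matching polytope \citep[Ch.~18]{schrijver2003}. So there is a random matching containing each $e$ with probability $\pi_e/\mu_e$. Set $P_e=\mu_e$ on this matching and $P_e=0$ elsewhere. Then $EP=\pi$ and
\[
E\|AP\|^2=2\sum_e\pi_e\mu_e\le2\sum_e\pi_ew_e=2\|a\|^2.
\]
Following Maurey's sampling argument \citep{pisier1981}, let $\bar P$ average $r$ independent copies of $P$. It uses each unit in at most $r$ comparisons, $EA\bar P=a$, and $E\|A\bar P\|^2\le(1+1/r)\|a\|^2$. Taking $c=r/(r+1)$ in \eqref{eq:quad} gives $E\,\Inf(\bar P)\ge c\|a\|^2$. Some realization proves Theorem~\ref{thm:sets}(i).

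For $r=1$ that realization $p$ is supported on a matching. By Cauchy--Schwarz,
\[
\tfrac12D(b)^2\le\Inf(p)=\frac{(\sum_ep_ew_e)^2}{2\sum_ep_e^2}\le\tfrac12W(b),
\]
which completes \eqref{eq:main}.

\paragraph{Matched sets of size at most $k$.}
Put $t=1/k$. Let $F'\subseteq F$, and suppose deleting $e\in F'$ splits its component into parts with $\nu_1$ and $\nu_2$ vertices. Define $c_e=c_e(F')$ by $1/c_e=1/\nu_1+1/\nu_2$. Deleting other edges cannot increase $c_e$. Consider
\[
Q(F',p,\lambda)=2\sum_{e\in F'}\{(1-t)w_e+\lambda_e\}p_e-\|Ap\|^2-\sum_{e\in F'}c_e(F')\lambda_e^2
\]
over $F'\subseteq F$, vectors $p\ge0$ supported in $F'$, and $0\le\lambda_e\le tw_e$. The maximum is attained because $\|Ap\|^2\ge2\|p\|^2$. Choose a maximizer with the fewest edges in $F'$. By \eqref{eq:quad} with $c=1$,
\[
\Inf(p)\ge2\langle a,Ap\rangle-\|Ap\|^2\ge Q(F',p,\lambda)\ge Q(F,(1-t)\pi,0)=(1-t)^2\|a\|^2.
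\]
It remains to show that every component of $F'$ has at most $k$ vertices.

An edge with $p_e=0$ could be deleted without decreasing $Q$, so $p_e>0$ on $F'$. Write $y=Ap$. Optimality in $p_e$ and in $\lambda_e$ gives, for each $e=(n,m)\in F'$,
\begin{equation}\label{eq:foc}
y_n+y_m=(1-t)w_e+\lambda_e\le w_e,\qquad \lambda_e=\min(p_e/c_e,\;tw_e).
\end{equation}

Suppose a component has $\nu\ge k+1$ vertices. For a vertex $n$ in it and an edge $e$ at $n$, let $\nu(n,e)$ count the vertices that $e$ separates from $n$. We have $\sum_{e\ni n}\nu(n,e)=\nu-1\ge k$ and $\sum_{e\ni n}p_e=y_n$. So each vertex $n$ can select an incident edge with $p_e/\nu(n,e)\le ty_n$. There are $\nu$ vertices and $\nu-1$ edges, so some edge $e=(n,m)$ is selected by both endpoints. Adding the two inequalities gives
\[
p_e/c_e\le t(y_n+y_m)\le tw_e.
\]
By \eqref{eq:foc}, $\lambda_e=p_e/c_e$, and so $\partial Q/\partial\lambda_e=0$.

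Root the two sides of $e$, of sizes $\nu_1$ and $\nu_2$, at the endpoints of $e$. Define $\eta$ by $\eta_e=1$, by zero outside the component, and as follows elsewhere. If $l$ is a non-root vertex on side $j$, the edge from $l$ to its parent gets the value
\[
(-1)^{\operatorname{depth}(l)}\,\frac{\#\{\text{vertices in the subtree rooted at }l\}}{\nu_j}.
\]
Then $(A\eta)_l=(-1)^{\operatorname{depth}(l)}/\nu_j$ at every vertex of side $j$, including the root. Hence $\|A\eta\|^2=1/\nu_1+1/\nu_2=1/c_e$.

Replace $(p,\lambda_e)$ by $(p-\theta\eta,\lambda_e-\theta/c_e)$, keeping $F'$ and the other $\lambda$'s fixed. The resulting value of $Q$ is quadratic in $\theta$. Its linear coefficient is zero because all the relevant partial derivatives vanish. Its quadratic coefficient is $2/c_e-\|A\eta\|^2-1/c_e=0$. Thus $Q$ is constant. Increase $\theta$ from zero until a coordinate of $p$ on $F'$ first vanishes. This happens at some $\theta\le p_e$, so the new value $(p_e-\theta)/c_e$ of $\lambda_e$ is feasible. Deleting the vanished edge gives a maximizer with fewer edges, a contradiction.

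\paragraph{The cases $k=2,3$.}
The case $k=2$ is \eqref{eq:main}. For $k=3$, maximize
\[
Q_3(p)=2\langle a,Ap\rangle-\|Ap\|^2+\tfrac23\|p\|^2
\]
over $p\ge0$ on $F$. The maximum is attained and is at least $Q_3(\pi)\ge\|a\|^2$. On a path of three edges, the direction $\eta=(2,-3,2)$ has $\|A\eta\|^2=10<\frac23\cdot17=\frac23\|\eta\|^2$, so $Q_3$ is strictly convex along it. The support of a maximizer $p$ therefore has no such path, and is a disjoint union of stars.

In a star of total weight $\mu$, draw two edges independently with probabilities $p_e/\mu$, and give each draw weight $\mu/2$. The resulting vector $P$ has matched sets of size at most three, and $EP=p$. On each star $E\|P\|^2=(\mu^2+\|p\|^2)/2$, so
\[
\tfrac23E\|AP\|^2=\tfrac23(\mu^2+E\|P\|^2)=\mu^2+\tfrac13\|p\|^2=\|Ap\|^2-\tfrac23\|p\|^2.
\]
Summing over stars and taking $c=2/3$ in \eqref{eq:quad} gives $E\,\Inf(P)\ge\frac23Q_3(p)\ge\frac23\|a\|^2$.

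\paragraph{Sharpness.}
Take $d\equiv0$ and $s=(1,0,\dots,0)$, so that $D(b)^2=b^2(1-1/N)$. Partition the units into sets of size at most $k$. The within-set differences are equivalent to the orthogonal projection of $\Delta^Y$ obtained by subtracting set means. That projection has mean zero at $\beta=0$, and a mean of squared norm at most $b^2(1-1/k)$ at $\beta=b$. By the Neyman--Pearson lemma, no test based on it retains more information than this. Let $N\to\infty$. Taking $k=2$ gives the last claim of Theorem~\ref{thm:pairs}. In this example every comparison involves unit $1$, so a design as in Theorem~\ref{thm:sets}(i) uses at most $r+1$ units, and the same bound applies with $k=r+1$. \qed

\subsection{Proof of Corollary~\ref{cor:ci}}

The estimator is normal, with absolute bias at most $B$ and standard deviation $\sigma_\tau=\sigma\{2W(h)\}^{1/2}/\sum_iw_i\delta_i$. By \eqref{eq:h}, $\zeta_{\alpha/2}\sigma_\tau=\sum_iw_i^2/\sum_iw_i\delta_i$. Since $d_i+w_i=h\delta_i$,
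\begin{equation}\label{eq:length}
B+\zeta_{\alpha/2}\sigma_\tau=\frac{\sum_iw_i(d_i+w_i)}{\sum_iw_i\delta_i}=h,
\end{equation}
which proves coverage.

Let $\mathcal C$ be any valid confidence set. For each $t$, some parameter $(\beta+t,g)$ has mean vector at distance $D(|t|)$ from that of $(\beta,0)$. The Neyman--Pearson lemma gives
\[
P_{\beta,0}(\beta+t\in\mathcal C)\ge\Phi\{\zeta_\alpha-D(|t|)/\sigma\}.
\]
The function $D$ is convex with $D(0)=0$. By \eqref{eq:main}, $D(|t|)\le(|t|/h)W(h)^{1/2}=\sqrt2\,\zeta_{\alpha/2}\sigma|t|/h$ for $|t|\le h$. Integrating over $t\in[-h,h]$, as in \citet{pratt1961}, gives the bound on expected length. The antiderivative $x\Phi(x)+\Phi'(x)$ of $\Phi$ gives $\kappa_{0.05}=0.577\ldots$ \qed

\subsection{Proof of Theorem~\ref{thm:random}}

(i) Let $U=\sum_{n<m}w_b(n,m)^2$. In the graph of positive weights, let $U_0$ be the part of this sum due to edges that touch another edge. The remaining edges form a matching, so $W(b)\ge U-U_0$.

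Put $\rho_n=\max_mw_b(n,m)/2$. Then $\|\rho\|^2\le U/2$, and $w_e\le\rho_n+\rho_m$ for $e=(n,m)\in F$. Hence $\|a\|^2=\sum_e\pi_ew_e\le\langle a,\rho\rangle$, so $\|a\|\le\|\rho\|$. Together with \eqref{eq:main}, this gives
\begin{equation}\label{eq:sandwich}
U-U_0\le W(b)\le2D(b)^2\le U.
\end{equation}

Substituting $\bx_m=\bx_n+bv/L$ gives $EU=\binom N2b^{K+2}L^{-K}\int\Psi(v,bv/L)\,dv$, where
\[
\Psi(v,y)=\int f(\bx)f(\bx+y)\iint(|t-t'|-\|v\|)_+^2\,P_{\bx}(dt)P_{\bx+y}(dt')\,d\bx.
\]
The function $\Psi$ is bounded and vanishes for large $\|v\|$. It is also continuous in $y$. To see this, approximate the integrand uniformly by polynomials in $(t,t')$ on the bounded range of doses. An approximation error $\epsilon$ changes $\Psi$ by at most $\epsilon\sup f$. Each monomial gives the inner product of an $L^2$ function $f(\bx)\int t^jP_{\bx}(dt)$ with a translate of another such function, and translation is continuous in $L^2$. Since
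\[
\int(\delta-\|v\|)_+^2\,dv=\frac{2v_K\,\delta^{K+2}}{(K+1)(K+2)},
\]
dominated convergence gives $EU\to\Lambda\theta^{K+2}$.

For a constant $C$, $w_b(n,m)\le Cb\,\mathbf 1\{\|\bx_n-\bx_m\|\le Cb\}$. As $f$ is bounded and $N^2b^{K+2}$ is constant,
\[
\operatorname{Var}U=O(N^2b^{K+4}+N^3b^{2K+4})=O(b^2+N^{-1}),\qquad EU_0=O(N^3b^{2K+2})=O(Nb^K).
\]
Both tend to zero, the second because $K\ge3$. The limits of $W(b)$ and $D(b)^2$ follow from \eqref{eq:sandwich}. The limit of $h$ follows from \eqref{eq:h} and the monotonicity of $W$.

(ii) Let $R$ bound all dose contrasts. The estimator is linear in $\Delta^Y$, and each coefficient has absolute value at least $2/(NR)$. Let $\ell_n=\min_{m\ne n}d(n,m)$, and set $g_n=\pm\ell_n/2$ with the sign of the $n$th coefficient. Then $g\in\G$, and the bias is at least $\sum_n\ell_n/(NR)$. A union bound gives $P(\ell_n\le\epsilon N^{-1/K})\le C'\epsilon^K$ for a constant $C'$. By Markov's inequality, with probability at least $1-2C'\epsilon^K$, at least half of the $\ell_n$ exceed $\epsilon N^{-1/K}$, and the bias is then at least $\epsilon N^{-1/K}/(2R)$. The claim follows because $\epsilon$ is arbitrary and $1/K<2/(K+2)$. \qed

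\subsection{Proof of Theorem~\ref{thm:periods}}

(i) The first inequality is proved as in the scalar case. For the second, put
\[
\psi(n,m)=\{b^2\|s_n-s_m\|^2-d(n,m)^2\}_+.
\]
The identity $(2x-d)^2-3(x^2-d^2)=(x-2d)^2$ shows that $\psi(n,m)\le w_{2b}(n,m)^2/3$.

By linear programming duality, there are $y_n\ge0$ with $y_n+y_m\ge\psi(n,m)$ for $n\ne m$, whose sum is the largest $\psi$-weight of a fractional matching. Some optimal fractional matching consists of vertex-disjoint edges of value one and odd cycles of value $1/2$ \citep[Ch.~30]{schrijver2003}. Averaging over rotations, a cycle of length $2j+1$ contains a matching with at least $j/(2j+1)\ge1/3$ of its total weight. Therefore
\[
\sum_ny_n\le\tfrac32\max_M\sum_{\{n,m\}\in M}\psi(n,m)\le\tfrac12W(2b).
\]

Append $N$ coordinates to the points $\phi_n$, setting $\widetilde\phi_n=(\phi_n,\sqrt{y_n}\,\mathbf 1_n)$. For $n\ne m$,
\[
\|\widetilde\phi_n-\widetilde\phi_m\|^2=d(n,m)^2+y_n+y_m\ge\|bs_n-bs_m\|^2.
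\]
So $\widetilde\phi_n\mapsto bs_n$ is well defined and $1$-Lipschitz. By the theorem of \citet{kirszbraun1934}, a $1$-Lipschitz map from a subset of one Euclidean space into another has a $1$-Lipschitz extension $\Gamma$ to the whole space. Set $g_n=\Gamma(\phi_n,0)$. Then $\|g_n-g_m\|\le d(n,m)$ and $\|g_n-bs_n\|^2\le y_n$. Hence $D(b)^2\le\sum_ny_n\le W(2b)/2$.

(ii) We use a two-layer cube, a known type of obstruction to Lipschitz extension \citep[see][]{naor2017}. Take two copies of $\{0,1\}^q$. In the lower copy, join all pairs $v,v'$ by edges of length $\|v-v'\|$. In the upper copy, join neighbors by edges of length $q^{-1/4}/2$. Join corresponding points of the two copies by edges of length $q^{1/4}/4$. Let $d$ be the shortest-path metric. An excursion from $v$ to $v'$ through the upper copy has length at least
\[
\tfrac12q^{1/4}+\tfrac12q^{-1/4}\|v-v'\|^2\ge\|v-v'\|,
\]
so $d$ equals the Euclidean distance on the lower copy.

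Place $R$ units with dose vector $v$ at each lower point $v$, and one unit with dose vector zero at each upper point. Pairs of lower units have $w_1=0$, so $W(1)\le q2^q$ for every $R$.

Let $b=1/C$, and suppose $D(b)$ stays bounded as $R\to\infty$. Units at one point share the same value of $g$. A subsequential limit of the minimizers is thus a $1$-Lipschitz map $g$ on both copies with $g(v)=bv$ on the lower one. The inequality of \citet{enflo1969} says that, for a map from the cube into Euclidean space, the mean squared distance between images of opposite vertices is at most $q$ times the mean squared distance between images of neighbors. So some opposite upper vertices have images at distance at most $q^{1/4}/2$. Passing to the corresponding lower vertices gives $b\sqrt q\le q^{1/4}$, contrary to $C<q^{1/4}$. Hence $D(b)$ is unbounded in $R$, while $W(Cb)=W(1)$ is bounded. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

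Direct substitution gives $\widehat\tau_i=\bar\tau_i+\chi_i+\xi_i$, where $\chi_i$ is defined like $\xi_i$ with $g$ in place of $\varepsilon$. Assumption~\ref{a:trend} gives $|\chi_i|\le d_i/\delta_i$. Exchanging the residual functions of pair $i$ reverses the sign of $\xi_i$ and leaves $\bar\tau_i$ fixed. By Assumption~\ref{a:swap}, given $\mathcal F$, the variables $X_i=\omega_i\xi_i$ have fixed absolute values and independent fair signs.

(i) Under the hypothesis, $R_i\le X_i$ for all $i$. The stated fraction is therefore at least the corresponding fraction computed from $X$. The latter is the exact sign-flip $p$-value for $\sum_iX_i$.

(ii) We have $|\widehat\tau-\tau|\le B+|\sum_iX_i|$, and $\sum_iX_i/\sqrt V$ is asymptotically standard normal by Lindeberg's theorem. Let $H$ be the orthogonal projection on the span of the vectors $(\omega_i)_i$ and $(\omega_i(\bar\tau_i+\chi_i))_i$, which are fixed given $\mathcal F$. The vector $(\omega_i(\widehat\tau_i-\widehat\tau))_i$ differs from $X$ by an element of this span. Hence $S^2\ge V-\|HX\|^2$. Also,
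\[
E(\|HX\|^2\mid\mathcal F)=\sum_iH_{ii}X_i^2\le2\max_iX_i^2=o(V).
\]
Thus $S^2/V\ge1-o_p(1)$, which gives the coverage claim.

(iii) Here $\bar\tau_i=\beta$ and $|\chi_i|\le d_i/\delta_i<h$. By \eqref{eq:length} and Chebyshev's inequality, $\widehat\tau-\beta=O_p(h)$. Since $\|\omega\|^2\le\max_i\omega_i\to0$, the triangle inequality gives
\[
|S-\sqrt V|\le(h+|\widehat\tau-\beta|)\,\|\omega\|=o_p(h).
\]
Finally, $V/\sigma_\tau^2$ is an average of the i.i.d.\ mean-one variables $(\varepsilon_{i1}-\varepsilon_{i2})^2/(2\sigma^2)$ with weights $w_i^2/W(h)$, the largest of which tends to zero. It converges to one in probability, and \eqref{eq:length} completes the proof. \qed

\end{document}
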